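# A Square-Root Law for Scheduling Concurrent Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a deadline, Bayesian optimization must start experiments before earlier ones have finished. Azimi, Fern and Fern scored such schedules by a heuristic count, cumulative prior experiments (CPE), and left open how to quantify the diminishing returns of concurrency. We answer this question for centered Gaussian process priors with an arbitrary kernel and bounded signal-to-noise ratio. A schedule with batch sizes $n_1,\dots,n_N$ retains a fraction of order $\sum_i\sqrt{n_i}\big/\sum_i n_i$ of the value of the Bayes-optimal sequential policy, and this is tight in the worst case for every sequence of batch sizes. We also prove that expected CPE certifies the value of every online scheduler, for any duration distribution. Finally, equal batches fixed in advance approximate the optimal adaptive policy on every instance, with the same budget, labs and deadline. The approximation factor depends only on the signal-to-noise ratio and the spread of the durations. No bound depends on the dimension, the size of the domain or the information gain.

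## 1 Introduction

We consider choosing a good input for an unknown function $f$ after $n$ costly, noisy experiments. Bayesian optimization (BO) places a prior on $f$, usually a Gaussian process (GP), and chooses each experiment in the light of earlier outcomes. A deadline forces experiments to overlap, so that some are chosen while others are still running. We ask how much a given pattern of overlaps costs.

Azimi, Fern and Fern [4] posed this as a scheduling problem with $l$ labs, a horizon $h$ and random durations. Since the optimal policy solves an intractable POMDP, they optimized a surrogate. Their CPE counts the pairs of experiments in which one finishes before the other starts. It correlated well with performance, but they proved no link to the original objective. They also expected large batches to give diminishing returns, and left the quantification of this effect open.

Later theory for parallel BO has taken a different route. The regret of particular algorithms has been bounded through the information gain of the kernel [8, 14], and recent bounds depend on the batch size only additively or not at all [20, 21]. These results compare a parallel algorithm with an upper bound for a sequential one. They do not compare it with the best policy for the given prior. Nor do the minimax rates for few batches [16, 18], or the recent work on prescribed batches in online learning, where the 2-norm of the batch sizes appears [19].

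Guarantees against the Bayes-optimal policy are known for independent arms [10, 11] and for adaptive submodular objectives [7]. Neither covers GP optimization, where inputs are correlated and the value of information is not even concave [9]. Without such structure batching can be very costly. In active search it can lose a factor nearly linear in the batch size [13].

We give three guarantees against the Bayes-optimal policy that hold for every kernel.

1. **The worth of a schedule (Theorem 1).** In the worst case, a batch of $b$ experiments is worth $\Theta(\sqrt b)$ sequential ones, and these amounts add over batches of any sizes in any order.
2. **Near-optimality on every instance (Theorem 2).** The uniform offline schedules of [4] approximate the optimal POMDP policy, even though that policy may choose its start times from the outcomes.
3. **CPE is a valid certificate (Theorem 3).** Every scheduler, offline or online, has a guarantee determined by its expected CPE. No better function of CPE is possible, up to a constant.

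To our knowledge these are the first such guarantees for general correlated priors. Proofs are in Appendix A.

## 2 Problem Setup

Let $f$ be a centered GP on a finite set $\mathcal X$ of any size. Identifying inputs with their feature vectors, we write $f(x)=\langle x,\theta\rangle$ with $\theta\sim N(0,I)$. An experiment at $x$ returns $f(x)$ plus independent $N(0,\sigma^2)$ noise, and we call $\sigma>0$ the noise level. Throughout, $\kappa\ge1$ bounds the signal-to-noise ratio, meaning that $|x|\le\kappa\sigma$ for all $x\in\mathcal X$.

A policy $\pi$ runs experiments and then recommends a point $\hat x$ from a set of candidates $\mathcal Y\subseteq\mathcal X$. The usual case is $\mathcal Y=\mathcal X$. Unlike [4], we do not require that $\hat x$ has been tried. The *value* of $\pi$ is
$$\operatorname{val}(\pi)=\mathbb E f(\hat x).$$
Its Bayesian simple regret is $\mathbb E\max_{\mathcal Y}f-\operatorname{val}(\pi)$. A blind guess has value zero, so the value is the reduction in regret that the experiments buy. This is also the objective in [10, 11].

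A *staged schedule* $S=(n_1,\dots,n_N)$ runs $n=\sum_in_i$ experiments, with each stage seeing all outcomes of the earlier stages. Let $V(S)$ be the best value over all rules for selecting the experiments, and let $V_{\rm seq}(n)=V(1,\dots,1)$. The *efficiency* of $S$ is
$$\operatorname{Eff}_\kappa(S)=\inf\frac{V(S)}{V_{\rm seq}(n)},$$
where the infimum is over all instances with signal-to-noise ratio at most $\kappa$ and $V_{\rm seq}(n)>0$.

In the timed problem of [4], at most $n$ experiments are started, at most $l$ run at once, and the recommendation is due at time $h$. Durations are positive, i.i.d., and independent of everything else. We write $\mathrm{OPT}$ for the best value of any policy under these constraints.

A *scheduler* chooses start times from the clock, the completion times and its own coins. Its timing is therefore independent of $f$ and of the outcomes. Given any such timing, recommending the maximizer of the posterior mean has nonnegative expected value. Lower bounds on value may thus ignore unfavorable timings.

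## 3 Overview of General Approach

We run a copy of the optimal policy on fictitious outcomes. These have exactly the law that the policy expects, and they are weakly correlated with the real function. The value retained equals the strength of the correlation. The simplest case trades noise for value.

**Lemma 1.** *For $t\ge1$, any policy $\pi$ for noise level $\sigma$ can be run at noise level $t\sigma$, with the same law of start times and with value $\operatorname{val}(\pi)/t$.*

Rescale $f$ so that $|x|\le1$ and $\sigma=1/\kappa$. Our policies can add noise to reach level 1, and by Lemma 1 the benchmark loses at most a factor $\kappa$ at that level. It therefore suffices to prove our guarantees in the *normalized* case $|x|\le1$, $\sigma=1$.

### 3.1 Drafting Many Steps at Once

The next tool advances a sequential policy by many steps with one batch. It drafts two possible futures and lets the real data choose between them. Drafting by simulation goes back to simulation matching [3], and checking a draft in parallel is the idea of speculative sampling [2, 15]. Our check differs in that it always finishes in one batch, and it preserves a fixed fraction of the value.

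Let $A$ be a deterministic sequential policy for noise level $\tau$. Consider a history $T$ of $A$, a Gaussian $N(m,\Sigma)$ and a length $L$. A *draft* $\omega$ continues $T$ for $L$ steps on outcomes simulated from a fictitious $\vartheta\sim N(m,\Sigma)$. It may also carry an independent random label. Let $P$ be the law of the draft, and let $N(m+d(\omega),\Sigma(\omega))$ be the law of $\vartheta$ given $\omega$.

Suppose the real posterior of $\theta$ is $N(\mu,\Sigma)$, with the same covariance. A *$\gamma$-test* assigns a number $r(\omega)\ge0$ to each draft. It also assigns to each pair of drafts $(\omega_0,\omega_1)$ a possibly randomized batch of Gaussian linear measurements of $\theta$. We require the following.

- (i) The batch measures every point of both drafts at noise level $\tau$.
- (ii) $\mathbb E_Pe^{r^2}\le\sqrt2$.
- (iii) The batch yields a centered linear statistic $U$ whose form depends only on $\omega_1$ and fresh coins. Its standard deviation is at most $r(\omega_1)$. Averaged over the label and the coins, $\operatorname{Cov}(\theta,U)$ equals $\gamma\,d(\omega_1)$.

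**Lemma 2.** *If a $\gamma$-test with $\gamma\le1$ is available in every state, then some policy advances $A$ by $L$ steps per test and has value $\frac\gamma8\operatorname{val}(A)$. The length $L$ may be chosen adaptively for each test.*

### 3.2 Skipping Most Experiments

Condition (i) asks for more experiments than a small batch can hold. The next tool supplies them from a random sample, in the normalized case.

Consider a policy that makes a bounded number of measurements of two kinds. A *direct* measurement returns $\langle g,\theta\rangle$ at noise level 1, for an arbitrary vector $g$. A *window* is a list of $L$ points of $\mathcal X$, each measured at noise level $\tau$. The list is announced together with an integer $s\ge1$ such that $s\le L\le\tau\sqrt s/6$.

**Lemma 3.** *Any such policy can be simulated with one quarter of its value, as follows. Direct measurements are made as requested. Each window is replaced by unit-noise experiments at a uniformly random set of $s$ positions, followed by some unit-noise "repair" experiments. The repairs are determined by the lists announced so far. Their number never exceeds $14/\tau^2$ times the total length of those lists.*

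### 3.3 Combining the Two

In a *round of width $s$*, a policy submits two lists of $2s$ experiments each. It receives the outcomes of an independent, uniformly random half of each list. The missing halves will later absorb experiments that finish late.

**Lemma 4.** *In the normalized case, suppose we are given rounds of widths $s_1,s_2,\dots$ such that, for some $\tau$,*
$$\sqrt{s_i}\le\tau/24\ \text{ for all } i,\qquad \sum_i\sqrt{s_i}\ge 26n/\tau .$$
*Then some policy using these rounds has value at least $V_{\rm seq}(n)/(512\tau)$.*

## 4 Offline Scheduling

### 4.1 Staged Schedules

For a staged schedule define $\Phi(S)=\sum_i\sqrt{n_i}$. Our main result says that this quantity determines the efficiency.

**Theorem 1.** *For every staged schedule $S$ with $n\ge2$ experiments and every $\kappa\ge1$,*
$$\frac{1}{2^{17}\kappa}\cdot\frac{\Phi(S)}n\ \le\ \operatorname{Eff}_\kappa(S)\ \le\ 8\cdot\frac{\Phi(S)}n .$$
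*If $\Phi(S)/n\ge(\log n/n)^{1/4}$, the upper bound also holds over instances with $\mathcal Y=\mathcal X$, with a different absolute constant.*

The last condition holds whenever all batch sizes are at most $\sqrt{n/\log n}$.

The theorem shows how to correct CPE. Let $\operatorname{pend}(e)$ be the number of earlier-indexed experiments still running when $e$ starts. Then
$$\mathrm{CPE}=\binom n2-\sum_e\operatorname{pend}(e),$$
whereas $\Phi(S)$ is within a factor 2 of $\sum_e(1+\operatorname{pend}(e))^{-1/2}$.

For a fixed number of stages, both scores are maximized by uniform schedules, whose batch sizes differ by at most one. In general they can disagree sharply. Five equal stages have higher CPE than $n/2$ single experiments followed by one batch of $n/2$. Yet for fixed $\kappa$ the first schedule has efficiency $\Theta(n^{-1/2})$ and the second has efficiency $\Theta(1)$.

For equal batches, doubling the budget removes the dependence on $\kappa$ and gives a much better constant.

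**Proposition 1.** *For every noise level, the schedule $S$ with $N$ stages of size $2b$ satisfies $V(S)\ge V_{\rm seq}(Nb)/(16\sqrt b)$.*

### 4.2 Uniform Schedules and the Optimal Policy

The sequential policy ignores the deadline. We now compare with $\mathrm{OPT}$, which respects it but may adapt its start times to both outcomes and durations. Let $S_N$ be a uniform schedule with $N\le n$ stages. Let $t_->0$ be such that a duration is below $t_-$ with probability at most $1/(2l)$.

**Theorem 2.** *Let $\bar H=\min\{n,\,2h/t_-+2\}$. On every instance,*
$$\mathrm{OPT}\le192\,\kappa\,(1+5\bar H/N)\,V(S_N).$$

To apply this, let $t_+$ be such that $n$ durations are all at most $t_+$ with probability at least $p$. Take $N=\min\{n,\lfloor h/t_+\rfloor\}$, and suppose that $N\ge\lceil n/l\rceil$. With stages of equal length, $S_N$ is then *$p$-safe* in the sense of [4]: with probability at least $p$, every experiment ends within its stage. Since $\bar H/N\le2+4t_+/t_-$, its value in the timed problem is at least
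$$\frac{p}{192\,\kappa\,(11+20\,t_+/t_-)}\ \mathrm{OPT}.$$

This schedule is computed without knowing the kernel. The ratio $t_+/t_-$ is 1 for deterministic durations and about 4 in the experiments of [4]. When this ratio and $\kappa$ are bounded, separating scheduling from selection, as proposed in [4], therefore loses only a constant factor.

## 5 Online Scheduling

An online scheduler need not have stages, and the selection rule does not know in advance which experiments will be late. Call an execution *complete* if all $n$ experiments finish by the horizon. Define
$$\beta=n-\frac2n\,\mathbb E[\mathrm{CPE}\mid\text{complete}].$$
For equal batches of size $b$ we have $\beta=b$. With $l$ labs we always have $1\le\beta\le2l-1$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. If a scheduler's execution is complete with probability $p>0$, then on every instance some selection rule for it has value at least*
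$$\frac{c\,p}{\kappa\sqrt\beta}\,V_{\rm seq}(n).$$

No assumption is made on the tails of the durations. The theorem covers all the schedulers of [4], including policy switching, and it combines their two criteria, completion probability and CPE, into one guarantee. By Theorem 1 applied to equal batches, the dependence on $\beta$ cannot be improved.

## 6 Summary and Future Work

We determined the worst-case efficiency of every staged schedule, up to a factor depending only on the signal-to-noise ratio. We also proved that uniform schedules approximate the optimal adaptive policy, and that CPE certifies the value of online schedulers.

The results have limits. They concern the value gained over a constant prior mean, and do not bound a ratio of regrets. The constants are far from practical, and we do not claim that the selection rules are computationally efficient. The matching upper bound uses a specially built kernel, and particular kernels may lose much less. It remains to find the right dependence on $\kappa$, and to decide whether some offline schedule avoids the factor $t_+/t_-$.

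## A Proofs

### A.1 Proof of Lemma 1

Draw an independent $\theta'\sim N(0,I)$ and put $\vartheta=\theta/t+\sqrt{1-t^{-2}}\,\theta'$. If $y$ is an outcome at $x$ with noise level $t\sigma$, then $y/t+\sqrt{1-t^{-2}}\langle x,\theta'\rangle$ measures $\langle x,\vartheta\rangle$ at noise level $\sigma$. Run $\pi$ on these outcomes. The claim follows because $\vartheta\sim N(0,I)$ and $\mathbb E[\theta\mid\vartheta]=\vartheta/t$. ∎

### A.2 Proof of Lemma 2

Pad $A$ with ignored experiments so that the last draft has full length. The policy keeps a state $(T,m,\mu,\Sigma)$, initially $(\emptyset,0,0,I)$, where $N(\mu,\Sigma)$ is the real posterior.

Let $\chi(T,m,\Sigma)=\mathbb E\hat x$ and $v(T,m,\Sigma)=\mathbb E\langle\vartheta,\hat x\rangle$, where $\hat x$ is the recommendation of $A$ continued from $T$ on $\vartheta\sim N(m,\Sigma)$. For $F\in\{\chi,v\}$, conditioning gives
$$F(T,m,\Sigma)=\mathbb E_PF(T\omega,m+d(\omega),\Sigma(\omega)).\tag{1}$$
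Splitting $\vartheta$ into two independent Gaussians gives, for any $\Sigma'\preceq\Sigma$,
$$F(T,m,\Sigma)=\mathbb E F(T,m+\zeta,\Sigma'),\qquad\zeta\sim N(0,\Sigma-\Sigma').\tag{2}$$

**One step.** Let $Q$ be the upper tail function of the standard normal. From $(r+u)^2\le2r^2+2u^2$ we get $Q(r)\ge e^{-r^2}/(2\sqrt2)$. Hence $K:=\mathbb E_P[1/Q(r)]\le4$ by (ii). Independently draw
$$\omega_0\sim P,\qquad \omega_1\sim\frac{P(d\omega)}{K\,Q(r(\omega))},$$
and run the test. Let $\mathcal D$ denote the drafts and the design of the test, and let $N(\mu+\Delta\mu,\Sigma^+)$ be the new real posterior. Then $\Sigma^+$ is determined by $\mathcal D$, and $\mathbb E[\Delta\mu\mid\mathcal D]=0$. By (i), $\Sigma^+\preceq\Sigma(\omega_i)$ for both drafts.

Below we define an event $\mathcal A$ with $\Pr(\mathcal A\mid\mathcal D)=Q(r(\omega_1))$. Put $\omega^*=\omega_1$ on $\mathcal A$, and $\omega^*=\omega_0$ otherwise. The accepted draft has law $P$, so $\omega^*\sim P$. We also define a vector $\zeta$ whose law given $(\mathcal D,1_{\mathcal A})$ is $N(0,\Sigma(\omega^*)-\Sigma^+)$. The new state is
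$$(T\omega^*,\ m+\Delta m,\ \mu+\Delta\mu,\ \Sigma^+),\qquad\Delta m=d(\omega^*)+\zeta .$$

By (1) and (2), $\chi$ and $v$ are martingales along the run. Write $\chi^+$ for the new value of $\chi$, and put $\psi(\omega)=\chi(T\omega,m+d(\omega),\Sigma(\omega))$. Conditionally on the past, (2) gives
$$\mathbb E\langle\Delta m,\chi^+\rangle=\mathbb E_P\langle d,\psi\rangle+\mathbb E\langle\zeta,\chi^+\rangle .\tag{3}$$
A fair coin chooses between two ways of defining $\mathcal A$ and $\zeta$. Each recovers one term of (3). The law of $(\mathcal D,1_{\mathcal A},\zeta)$ is the same in both.

**First mode.** Write $r=r(\omega_1)$ and $W=U/\operatorname{sd}(U)$. The event $\{W>r\}$ has probability $Q(r)$, and
$$\mathbb E[W\mid W>r]\ge r\ge\tfrac K4\operatorname{sd}(U).$$
Randomizing between this event and an independent event of the same probability, we obtain $\mathcal A$ with $\mathbb E[W1_{\mathcal A}\mid\mathcal D]=\frac K4Q(r)\operatorname{sd}(U)$. If $\operatorname{sd}(U)=0$ we use the independent event. Gaussian regression gives
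$$\mathbb E[\Delta\mu\,1_{\mathcal A}\mid\mathcal D]=\tfrac K4\,Q(r)\operatorname{Cov}(\theta,U).$$

Draw $\zeta$ from fresh randomness. The factor $KQ(r)$ cancels the density of $\omega_1$. Also $\psi$ ignores labels and $\mathbb E_Pd=0$. So by (2) and (iii),
$$\mathbb E\langle\Delta\mu,\chi^+\rangle=\mathbb E\langle\Delta\mu,\psi(\omega^*)\rangle=\mathbb E\langle\Delta\mu\,1_{\mathcal A},\psi(\omega_1)-\psi(\omega_0)\rangle=\tfrac\gamma4\,\mathbb E_P\langle d,\psi\rangle .$$

**Second mode.** Decide $\mathcal A$ by an independent coin. Split $\Delta\mu=\Delta_1+\Delta_2$, where $\Delta_1$ is the update from the measurements in (i) at the points of $\omega^*$. Given $(\mathcal D,1_{\mathcal A})$, the two parts are independent centered Gaussians, and $\Delta_2$ has covariance $\Sigma(\omega^*)-\Sigma^+$. With an independent copy $\Delta_2'$, put
$$\zeta=\tfrac\gamma4\Delta_2+\sqrt{1-\gamma^2/16}\;\Delta_2'.$$
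Then $\mathbb E[\Delta\mu\mid\mathcal D,1_{\mathcal A},\zeta]=\frac\gamma4\zeta$, so $\mathbb E\langle\Delta\mu,\chi^+\rangle=\frac\gamma4\mathbb E\langle\zeta,\chi^+\rangle$.

**Conclusion.** Averaging the two modes and using (3) gives $\mathbb E\langle\Delta\mu,\chi^+\rangle=\frac\gamma8\mathbb E\langle\Delta m,\chi^+\rangle$. When $A$ ends we output its recommendation $\hat x$. At that point $\chi=\hat x$ and $v=\langle m,\hat x\rangle$. Since $\chi$ is a martingale, we may replace $\chi^+$ by $\hat x$ and sum over the steps:
$$\mathbb E\langle\theta,\hat x\rangle=\mathbb E\langle\mu_{\rm end},\hat x\rangle=\tfrac\gamma8\,\mathbb E\langle m_{\rm end},\hat x\rangle=\tfrac\gamma8\,v(\emptyset,0,I)=\tfrac\gamma8\operatorname{val}(A).\qquad∎$$

### A.3 Proof of Proposition 1

Let $A$ be optimal for $Nb$ sequential experiments, and take $\tau=\sigma$ and $L=b$. The test measures both drafts, which takes $2b$ experiments.

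Let $z\in\mathbb R^b$ be the standardized innovations of a draft. Under $P$ we have $z\sim N(0,I)$. Moreover $d=\Gamma z$, where $\Gamma$ depends only on $\Sigma$ and the drafted points. The standardized innovations $z'$ of the real outcomes at the points of $\omega_1$ satisfy $\operatorname{Cov}(\theta,z')=\Gamma(\omega_1)$.

Take $U=\langle z(\omega_1),z'\rangle/(2\sqrt b)$ and $r=|z|/(2\sqrt b)$. Then (iii) holds with $\gamma=1/(2\sqrt b)$, and $\mathbb E_Pe^{r^2}=(1-\frac1{2b})^{-b/2}\le\sqrt2$. Apply Lemma 2. ∎

### A.4 Proof of Lemma 3

We predict the skipped outcomes with a filter of $H^\infty$ type [12], and count the repairs with a log-determinant potential as in [1]. Call the given policy $\pi$.

**The filter.** Keep an estimate $\hat\theta$ and a matrix $M$, initially $0$ and $I$, and write $\delta=\theta-\hat\theta$. Before each window we will have $M\succ0$ and
$$x^\top M^{-1}x\le7\quad\text{for all }x\in\mathcal X.\tag{4}$$

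Let the window's points be the rows of $X$. Let $R$ be the sampled positions, with outcomes $y_R=X_R\theta+\varepsilon_R$. Put $w=L/(s\tau)$. Then $L/\tau^2\le w^2s\le1/36$, so by (4),
$$M':=M-X^\top X/\tau^2-w^2X_R^\top X_R\succeq(1-\tfrac{14}{36})M\succ0 .$$
After the window, replace $\hat\theta$ by the minimizer over $u$ of
$$(u-\hat\theta)^\top M'(u-\hat\theta)+w^2|y_R-X_Ru|^2,$$
and replace $M$ by the matrix of this quadratic, which is $M-X^\top X/\tau^2$.

While (4) fails, make a repair experiment at the first violating $x$, with outcome $y$. Replace $\hat\theta$ by the minimizer of $(u-\hat\theta)^\top M(u-\hat\theta)+(y-\langle x,u\rangle)^2$, and add $xx^\top$ to $M$. The matrix $M$, and hence the repairs, depend only on the lists.

**Counting repairs.** A repair raises $\log\det M$ by more than $\log8>2$. A window lowers it by at most $14L/\tau^2$. This is because $\operatorname{tr}(XM^{-1}X^\top)/\tau^2\le7L/\tau^2\le\frac12$, and $\log(1-u)\ge-2u$ on $[0,\frac12]$. After $J$ repairs,
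$$2J-\frac{14}{\tau^2}\sum L\le\log\det M\le\operatorname{tr}(M-I)\le J .$$
This is the claimed bound on $J$.

**An energy bound.** Each minimized quadratic is nonnegative. Its value at $u=\theta$ is therefore at least the new $\delta^\top M\delta$. By induction,
$$\sum_{\rm windows}\big(|X\delta|^2/\tau^2+w^2|X_R\delta|^2\big)\le|G|^2 .\tag{5}$$
Here each $\delta$ is taken at the start of its window, and $G$ is the standard Gaussian vector formed by $\theta$ and all real noise variables. With the design held fixed, each $\delta$ is linear in $G$, and (5) holds for every value of $G$.

**Proxies.** Divide window outcomes by $\tau$. Then $\pi$ expects to see $B\theta$ plus standard noise, where $B$ has rows $g^\top$ and $x^\top/\tau$. The proxy for a direct measurement is its real outcome. For a window, let $D$ be diagonal with entries $L/s$ on $R$ and $0$ elsewhere. Its proxy is
$$\tau^{-1}\big[X\hat\theta+D(y-X\hat\theta)\big]=\tau^{-1}X\theta+\tau^{-1}\big[(D-I)X\delta+D\varepsilon\big],$$
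which uses only the outcomes in $R$.

The squared norm of the last term is at most twice the window's summand in (5), plus $2w^2|\varepsilon_R|^2$. The error of a direct proxy is its own noise. Hence the stacked proxies satisfy
$$\tilde y=B\theta+EG,\qquad\|E\|\le2 .$$

**Restoring the exact law.** Let $C$ be the lower Cholesky factor of $BB^\top+I$, so that $\|C^{-1}\|\le1$ and $\|C^{-1}B\|\le1$. Define the matrix $F$ by $FG=\frac14C^{-1}\tilde y$. Then $\|F\|\le\frac34$. Let $F'$ be the lower Cholesky factor of $I-FF^\top$. With a private standard Gaussian vector $G'$, put
$$Z=FG+F'G',$$
and give $\pi$ the answers $CZ$. Cholesky factors extend row by row, so this can be done online.

Condition on all coins, namely those of $\pi$ and independent uniform variables that select the sets $R$. The rows of $(F\ \,F')$ are orthonormal, and each is determined by the earlier coordinates of $Z$. By induction, the coordinates of $Z$ are i.i.d. standard normal and independent of the coins, and
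$$\mathbb E[\theta\mid Z,\text{coins}]=\tfrac14\big(C^{-1}(B+E_\theta)\big)^\top Z,$$
where $E_\theta$ is the block of $E$ that acts on $\theta$. Thus $\pi$ sees innovations with the correct law. The posterior mean that it computes is $m=(C^{-1}B)^\top Z$.

Now condition only on $Z$ and the coins of $\pi$. This fixes $B$, $C$ and the repairs, and leaves the sets $R$ independent and uniform. Direct rows of $E_\theta$ vanish. A window's block of $E_\theta$ is $D-I$ times a matrix that depends only on earlier sets, and $\mathbb ED=I$. So $E_\theta$ has conditional mean zero, and $\theta$ has conditional mean $m/4$. The recommendation of $\pi$ therefore has value $\frac14\mathbb E\langle m,\hat x\rangle=\frac14\operatorname{val}(\pi)$. ∎

### A.5 Proof of Lemma 4

Let $A$ be an optimal sequential policy for $n$ experiments at noise level $\tau$. By Lemma 1, $\operatorname{val}(A)\ge V_{\rm seq}(n)/\tau$. For a round of width $s$, put $L=\lfloor\tau\sqrt s/12\rfloor$. Then $L\ge2s$ and $L\ge\tau\sqrt s/24$. We construct a $\frac1{16}$-test of length $L$.

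**Condition (ii).** Write the outcomes of a draft as $y=X\vartheta+\tau\xi$, and put $a=\mathbb E[\xi\mid\omega]/\tau$. The posterior mean satisfies $\Sigma^{-1}d=X^\top(y-X(m+d))/\tau^2$, so $d=\Sigma X^\top a$.

Label the draft with a uniformly random set $\mathcal I$ of $2s$ positions. Let $b$ equal $\frac L{2s}a$ on $\mathcal I$ and zero elsewhere. Define
$$\|u\|_*^2=|X^\top u|^2+|u|^2,\qquad r=\|b\|_* .$$
Let $v_t=\frac{L}{2s\tau}(x_t,e_t)$, where $e_t$ is the $t$-th basis vector of $\mathbb R^L$. The vector $(X^\top b,b)$ is the conditional mean of $\sum_{t\in\mathcal I}v_t\xi_t$ given the labelled draft. Each $v_t$ is determined before $\xi_t$ is drawn, and $|v_t|^2\le\nu:=L^2/(2s^2\tau^2)$.

For fixed $u$ and $|v|^2\le\nu$, a Gaussian integral gives
$$\mathbb Ee^{\lambda|u+v\xi_t|^2}\le(1-2\lambda\nu)^{-1/2}\,e^{\lambda|u|^2/(1-2\lambda\nu)}\qquad(0\le2\lambda\nu<1).$$
Applying this $2s$ times, together with Jensen's inequality, gives $\mathbb E_Pe^{r^2}\le(1-4s\nu)^{-1/2}$. This is at most $\sqrt2$ because $4s\nu\le1/72$.

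**Using half of the positions.** Let $R$ be a uniformly random half of $\mathcal I$. For $u$ supported on $\mathcal I$, let $D_Ru$ equal $2u$ on $R$ and zero elsewhere. On $\mathcal I$, the diagonal of $D_R-I$ consists of balanced random signs, with covariance at most $2I$. Hence
$$\mathbb E\|D_Ru\|_*^2\le|X^\top u|^2+2|u|^2+2|u|^2\le4\|u\|_*^2 .$$

We need a bound for every $R$, which repeated truncation provides. Put $b^0=b$, and define
$$\mathcal B_k=\{\|D_Rb^k\|_*>8\|b^k\|_*\},\qquad b^{k+1}=\mathbb E[D_Rb^k\,1_{\mathcal B_k}],\qquad b_R=\sum_{k\ge0}D_Rb^k\,1_{\mathcal B_k^c}.$$
The second-moment bound gives $\|b^{k+1}\|_*\le\frac12\|b^k\|_*$. So $b_R$ is supported on $R$, satisfies $\|b_R\|_*\le16r$, and has mean $\sum_k(b^k-b^{k+1})=b$.

**Conditions (i) and (iii).** Let $y'$ be real unit-noise outcomes at the positions $R$ of $\omega_1$, and put
$$U=\tfrac1{16}\,b_R^\top(y'-X\mu).$$
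This is a function of one direct measurement, with $g=X^\top b_R/|b_R|$. No measurement is needed if $b_R=0$. Since $\Sigma\preceq I$, we have $\operatorname{sd}(U)\le\|b_R\|_*/16\le r$. Also $\operatorname{Cov}(\theta,U)=\Sigma X^\top b_R/16$, whose average over $R$ and $\mathcal I$ is $d/16$.

For (i), submit the $2L$ points of both drafts as one window. This is allowed because $s\le2L\le\tau\sqrt s/6$.

**Implementation.** Lemmas 2 and 3 now give value $\frac1{128}\cdot\frac14\operatorname{val}(A)$, as claimed. Each test takes one round. The first list consists of the positions $\mathcal I$ of $\omega_1$, and its returned half serves as $R$. The second list consists of $2s$ random positions of the window, so its returned half is a uniform set of size $s$. Each repair takes a round of its own.

Repairs are determined by the windows' lists. The policy of Lemma 2 can therefore compute which round, and hence which $L$, comes next. Repairs after the last test are omitted.

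Suppose the rounds ran out before $A$ ended. The tests so far have $\sum L<n$, so their rounds contribute less than $24n/\tau$ to $\sum_i\sqrt{s_i}$. There are at most $28n/\tau^2$ repairs, each contributing at most $\tau/24$. The total is less than $26n/\tau$, a contradiction. ∎

### A.6 Proof of Theorem 1

**Lower bound.** Normalize, at the cost of a factor $\kappa$. A round of width $s$ can be run with $2s$ experiments, by drawing the random halves ourselves.

If stages with $n_i\ge2$ contribute at least half of $\Phi$, use each as a round of width $\lfloor n_i/2\rfloor\ge n_i/3$. Otherwise there are at least two stages of size one, and we pair these stages into rounds of width one. In both cases $\sum_i\sqrt{s_i}\ge\Phi/6$ and $\sum_is_i\le n/2$.

Take $\tau=228n/\Phi$, so that $\Phi/6=38n/\tau$. Discard the rounds with $\sqrt{s_i}>\tau/24$. They contribute at most $(24/\tau)\sum_is_i\le12n/\tau$. Lemma 4 applies to the rest, and $512\cdot228<2^{17}$.

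**Tools for the upper bound.** We use three standard facts [5, 22].

- (Sudakov–Fernique.) If one centered Gaussian process has increment variances at most those of another, its expected maximum is at most that of the other.
- (Concentration.) A $\Lambda$-Lipschitz function $Y$ of a standard Gaussian vector satisfies $\log\mathbb Ee^{\lambda Y}\le\lambda\mathbb EY+\lambda^2\Lambda^2/2$.
- (Change of measure.) $\lambda\mathbb E_{\mathbb P}Y\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^{\lambda Y}$.

**The instance.** We use a signed Gaussian sum on a tree (compare [17]). Take a complete binary tree of depth $n$, with one coordinate $\theta_v$ for each internal node. For a leaf $\ell$, let $c_v(\ell)$ be $+1$ or $-1$ if the path to $\ell$ turns left or right at $v$, and $0$ if it misses $v$. Put
$$z_\ell=n^{-1/2}\sum_vc_v(\ell)e_v,\qquad\eta=\Phi/n\le1 .$$
Let $\mathcal Y=\{\eta z_\ell\}$, $\mathcal X=\mathcal Y\cup\{e_v\}$ and $\sigma=1$. A sequential policy can walk down the tree, measuring each node and following the sign of the outcome. This gives $V_{\rm seq}(n)\ge\eta\sqrt{n/\pi}$.

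**One batch of nodes.** For a set $\mathcal V$ of $k$ nodes, let $Y_{\mathcal V}=\max_\ell\sum_{v\in\mathcal V}c_v(\ell)\theta_v$. As $\ell$ moves from left to right, each $c_v$ changes at most three times. Let $j(\ell)\le3k$ count the changes up to $\ell$ over all $v\in\mathcal V$.

The increment between $\ell$ and $\ell'$ has variance at most $4|j(\ell)-j(\ell')|$. Comparison with Brownian motion gives $\mathbb EY_{\mathcal V}\le2\sqrt{6k/\pi}\le3\sqrt k$. Since $Y_{\mathcal V}$ is $\sqrt k$-Lipschitz, for $\lambda\ge0$,
$$\log\mathbb Ee^{\lambda Y_{\mathcal V}}\le3\lambda\sqrt k+\lambda^2k/2.\tag{6}$$

**An arbitrary policy on $S$.** Reveal $\theta_v$ exactly whenever $e_v$ is measured, which can only help. Let $\mathbb P$ be the joint law of $\theta$ and the transcript, listed one experiment at a time. Define $\mathbb Q$ in the same way, except that each leaf outcome is drawn from its $\mathbb P$-predictive law given the transcript so far. Each leaf experiment contributes at most $\frac12\log(1+\eta^2)$ to the divergence, so $\mathrm{KL}(\mathbb P\|\mathbb Q)\le n\eta^2/2$.

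Under $\mathbb Q$, unrevealed coordinates remain independent standard normals. Let $\hat\ell$ be the recommended leaf, let $Y=\langle z_{\hat\ell},\theta\rangle$, and let $\mathcal V_i$ be the nodes first revealed in stage $i$. Then $\sqrt n\,Y$ is at most $\sum_iY_{\mathcal V_i}$ plus a term from the unrevealed nodes. Given the transcript, that term is centered Gaussian with variance at most $n$.

Applying (6) stage by stage gives $\log\mathbb E_{\mathbb Q}e^{\lambda Y}\le3\lambda\Phi/\sqrt n+\lambda^2$. With $\lambda=\eta\sqrt{n/2}$, the change of measure gives
$$\mathbb E_{\mathbb P}Y\le3\Phi/\sqrt n+\eta\sqrt{2n}=(3+\sqrt2)\,\Phi/\sqrt n .$$
The policy's value is $\eta\,\mathbb E_{\mathbb P}Y$. Hence $V(S)/V_{\rm seq}(n)\le\sqrt\pi(3+\sqrt2)\Phi/n\le8\Phi/n$.

**The case $\mathcal Y=\mathcal X$.** Let $\mu$ be the final posterior mean. The vectors $z_\ell$ average to zero, so $\max_\ell\langle z_\ell,\mu\rangle\ge0$. Allowing nodes as recommendations therefore adds at most $\mathbb E\max_v|\mu_v|$ to the value.

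Write $\mu=\sum_{t\le n}u_tZ_t$, with standard innovations $Z_t$ and predictable vectors satisfying $\sum_tu_tu_t^\top\preceq I$. Put $q_v=\sum_tu_{t,v}^2$, so that $q_v\le1$ and $\sum_vq_v\le n$. The exponential martingale gives $\mathbb E[\cosh(\lambda\mu_v)e^{-\lambda^2q_v/2}]=1$. Therefore
$$\sum_v\mathbb E[\cosh(\lambda\mu_v)-1]\le e^{\lambda^2/2}\sum_v\mathbb E[1-e^{-\lambda^2q_v/2}]\le\tfrac12n\lambda^2e^{\lambda^2/2}.$$
Taking $\lambda=\sqrt{\log n}$ and using Jensen's inequality gives $\mathbb E\max_v|\mu_v|=O(\sqrt{\log n})$. The ratio thus grows by $O(\eta^{-1}\sqrt{\log n/n})$, which is $O(\eta)$ under the stated condition. ∎

### A.7 Proof of Theorem 2

Let $V_k$ be the best value of a policy with at most $n$ experiments in at most $k$ batches of adaptively chosen sizes.

**From the timed problem to batches.** Divide an execution of any policy into levels. A level begins with the first start not assigned to an earlier level. It contains all starts until one of its own experiments finishes.

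No experiment sees an outcome from its own level. By drawing the durations privately, we can therefore simulate the policy with one batch per level. Let $H\le n$ be the number of levels.

A level has at most $l$ experiments. Given the past at its beginning, the next $l$ durations are all at least $t_-$ with probability at least $\frac12$. The level then lasts at least $t_-$. At most $h/t_-+1$ such levels can begin by time $h$, so $\mathbb EH\le\bar H$.

**Fewer batches.** The function $g(u)=\max_{x\in\mathcal Y}\langle x,u\rangle$ is convex and subadditive, and the value is at most $\mathbb Eg(\mu_{\rm end})$. Write $\mu_{\rm end}=\sum_j\Delta_j$, where $\Delta_j$ is the change in posterior mean over the $j$-th group of $k$ batches. We claim that $\mathbb E[g(\Delta_j)\mid\text{history}]\le V_k$.

Fix a history before group $j$, including the coins, with posterior $N(m,\Sigma)$. A new policy runs all experiments of that history together with the group's first batch. From the outcomes of the former it computes a posterior mean $m^\circ$. It then follows the group, adding $\langle x,m-m^\circ\rangle$ to each of the group's outcomes.

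Since $\theta-m^\circ+m\sim N(m,\Sigma)$ independently of $m^\circ$, the final posterior mean is $m^\circ$ plus an independent copy of $\Delta_j$. This policy uses at most $k$ batches and $n$ experiments. As $\mathbb Em^\circ=0$, Jensen's inequality proves the claim. Summing over the groups that are reached,
$$\mathrm{OPT}\le(1+\bar H/k)\,V_k.\tag{7}$$

**Equal batches.** If $N\le2$, take $k=1$. Then $V(S_N)\ge V_1$, since any schedule can run a nonadaptive design.

Otherwise take $k=\lfloor N/3\rfloor$ and normalize. By Lemma 1, pass to noise level $\tau=48$. Cut each batch into windows of length 8, with at most one shorter window, and apply Lemma 3 with $s=1$. The total loss is a factor $192\kappa$.

The samples and repairs for a batch are known at its start. So the resulting policy still has at most $k$ batches, and its number of experiments is at most
$$k+n/8+14n/48^2\le k+n/7 .$$
Every stage of $S_N$ holds at least $u=\lfloor n/N\rfloor\ge\max\{1,n/(2N)\}$ experiments. Spreading each batch over consecutive stages, as in Brent's argument [6], takes at most
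$$k+(k+n/7)/u\le2k+2N/7\le N$$
stages. Hence $V_k\le192\kappa V(S_N)$. In both cases $k\ge N/5$, and (7) completes the proof. ∎

### A.8 Proof of Theorem 3

Normalize, and condition on a complete execution. Index the experiments in order of starting. Call a pair *missed* if the earlier experiment is unfinished when the later one starts. The expected number of missed pairs is $n(\beta-1)/2$. Put $s=\lceil8\beta\rceil\le9\beta$.

If $n<8s$, then $n<72\beta$. Choose all experiments in advance, using Theorem 1 for a single stage. This gives value $\Omega(V_{\rm seq}(n)/\sqrt n)$, which suffices. The case $n=1$ is trivial.

Otherwise form $K=\lfloor n/(8s)\rfloor\ge n/(16s)$ blocks of $8s$ consecutive experiments. In each block the first $4s$ experiments are used and the others are ignored. A used experiment is *late* if it is unfinished when the block's last experiment starts. It then forms a missed pair with all $4s$ ignored experiments of its block.

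Call a block *bad* if more than $s$ of its used experiments are late. A bad block contains more than $4s^2$ missed pairs. The expected number of bad blocks is therefore at most
$$\frac{n\beta}{8s^2}\le\frac n{64s}\le\frac K4 .$$
By Markov's inequality, at least $n/(32s)$ blocks are good with probability at least $\frac12$.

To request a round of width $s$, place its two lists in the first and second sets of $2s$ used slots of the next block, each in a fresh random order. If the block is bad, discard its outcomes and repeat the request. If it is good, keep the first $s$ slots of each list that are not late. This decision is available by the time the next block starts. The timing is independent of the random orders, so given the timing, the kept outcomes are independent uniform halves of the two lists.

With $\tau=832\sqrt s$, any $n/(32s)$ or more rounds of width $s$ satisfy the hypotheses of Lemma 4. All widths are equal, so the policy of that lemma can be run without knowing the timing in advance. At the horizon, recommend the maximizer of the posterior mean.

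On a set of timings of probability at least $p/2$, the conditional value is at least $V_{\rm seq}(n)/(512\cdot832\cdot3\sqrt\beta)$. On all other timings it is nonnegative. Undoing the normalization costs the factor $\kappa$. ∎
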